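# Distribution-free risk bounds for roughness penalty density estimation over two-dimensional manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood density estimator with a Laplace-Beltrami penalty on the log density is studied over a smooth, compact, connected surface, with or without boundary. Its stochastic error is known to be of order $n^{-1}\lambda^{-1/2}$ for a fixed density with a bounded and smooth logarithm. This bound is proved here, in expectation, for independent samples of size $n\ge4$ from an arbitrary probability measure. It holds for every deterministic smoothing parameter $\lambda\in[n^{-2},1]$, with a constant that depends only on the surface. It yields a Kullback–Leibler oracle inequality with leading constant one, and $L^1$ consistency for every density when $\lambda\to0$ and $n\lambda^{1/2}\to\infty$. The proof rests on a leave-one-out inequality that holds for every configuration of points. For small $\lambda$ the order of the bound is optimal, and the corresponding statement in dimension one is false. The results concern the estimator before discretization.

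*Keywords:* differential regularization, penalized likelihood, leave-one-out stability, oracle inequality, universal consistency

*2020 MSC:* 62G07, 62G20, 62R30

## 1. Introduction

This work gives an error analysis of the density estimator of Arnone et al. [1] that requires nothing of the distribution of the data. The estimator maximizes the likelihood over a surface $\mathcal M$, with a penalty on the squared Laplace-Beltrami operator of the log density. It was designed for strongly localized point patterns, such as earthquakes along faults. Its main guarantee, Theorem 2 of [1], states that the estimate $\hat u$ of the log density $u_0$ satisfies
$$D_{sKL}(\hat u,u_0)=O(n^{-1}\lambda^{-1/2}+\lambda)\tag{1}$$
as $\lambda\to0$ and $n\lambda^{1/2}\to\infty$, where $D_{sKL}$ is the symmetrized Kullback–Leibler distance.

That theorem makes two assumptions. The first is that $u_0$ is bounded and has finite roughness. The second is a uniform comparison of variances over a set that contains the estimate itself. The constant in (1) depends on $u_0$ and on that comparison. The theorem therefore does not cover densities that vanish, jump or blow up, and it gives no control as a ridge becomes narrow.

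Roughness penalties for densities go back to Good and Gaskins [9], and penalties on the log density to Silverman [16]. The argument behind (1) is that of Gu and Qiu [10], adapted to planar domains by Ferraccioli et al. [7]. Rates for smooth log densities have also been obtained by linearization, see Cox and O'Sullivan [4] and Shi et al. [15], and by entropy methods, see van de Geer [19]. Marteau-Ferey et al. [12] prove finite-sample bounds by self-concordance. They need a risk minimizer in the Hilbert space, and their constants can be exponential in its norm. With $\lambda^{-1/2}$ degrees of freedom, their sample size condition amounts to $\lambda\gtrsim n^{-2/3}$. On compact manifolds, Klopp and Noskov [11] have recently proved a Kullback–Leibler oracle inequality for a different penalty, over sieves of bounded log densities.

Less is known for arbitrary distributions. The uniform stability argument of Bousquet and Elisseeff [3] applies, but it gives a stochastic error of order $n^{-1}\lambda^{-1}$. Kernel estimators are $L^1$ consistent for every density, see Devroye [5]. Eggermont and LaRiccia [6] obtain $L^1$ results for Good's first order penalty through a pointwise comparison with a kernel estimator. The equation of the present estimator is of fourth order and has no maximum principle on which to base such a comparison.

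Here we prove that the stochastic error is at most $Cn^{-1}\lambda^{-1/2}$ in expectation, for every sampling distribution, every $n\ge4$ and every $\lambda\in[n^{-2},1]$. The constant $C$ depends only on $\mathcal M$. When $u_0$ lies in the space over which the estimator is defined, (1) becomes
$$\mathbb E\,D_{sKL}(\hat u,u_0)\le \frac{C}{n\sqrt\lambda}+\frac\lambda2\int_{\mathcal M}(\Delta u_0)^2 .$$
For all other densities we obtain an exact oracle inequality, and $L^1$ consistency under the same conditions on $\lambda$ as in (1). To our knowledge, these distribution-free statements are new.

The passage from leave-one-out stability to risk is standard; see [3], Shalev-Shwartz et al. [14] and Mourtada and Gaïffas [13]. Our contribution is the stability bound itself. Its proof uses a dyadic partition adapted to a measure, an idea of Birman and Solomyak [2], together with Whitney covering and Carleson packing arguments [see, e.g., 17]. We adapt the partition to the *estimated* density, so that the true distribution never enters.

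Section 2 fixes the setting. Section 3 states the results, and Section 4 applies them to ridges and to densities with a jump. Section 5 lists some open questions. The proofs are in the appendices.

## 2. Penalized likelihood over two-dimensional manifolds

### 2.1. Geometric setting

Let $\mathcal M$ be a smooth, compact, connected two-dimensional Riemannian manifold with smooth, possibly empty, boundary. Let $\Delta$ be its Laplace-Beltrami operator. Integrals and densities refer to the area measure, and $\mu(h)$ stands for $\int h\,d\mu$. The letters $C$ and $c$ denote positive constants that depend only on $\mathcal M$ and may change from line to line. As in [1], set
$$V=\{v\in H^2(\mathcal M):\partial v/\partial\nu=0\text{ on }\partial\mathcal M\},\qquad J(v,h)=\int_{\mathcal M}\Delta v\,\Delta h,\qquad J(v)=J(v,v).$$
Functions in $V$ are Hölder continuous. If $\bar v$ is the mean of $v\in V$, elliptic regularity and the Sobolev embedding give
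$$\|v-\bar v\|_\infty\le C\|v-\bar v\|_{H^2}\le CJ(v)^{1/2}.\tag{2}$$

### 2.2. Model description

For a probability measure $\mu$ on $\mathcal M$ and $\lambda>0$, consider
$$L_{\mu,\lambda}(v)=-\mu(v)+\int_{\mathcal M}e^v+\lambda J(v),\qquad v\in V.$$
This functional is continuous and strictly convex. By (2) and Jensen's inequality it is at least $-\bar v+|\mathcal M|e^{\bar v}-CJ(v)^{1/2}+\lambda J(v)$, so it is coercive. Its unique minimizer $u=u[\mu,\lambda]$ satisfies
$$\int_{\mathcal M}he^u+2\lambda J(u,h)=\mu(h)\qquad\text{for all }h\in V.\tag{3}$$
The choice $h=1$ shows that $e^u$ is a density.

Given $n$ points with empirical measure $P_n$, the estimator of [1] is $\hat u=u[P_n,\lambda]$, and $\hat f=e^{\hat u}$. We write
$$KL(f,g)=\int f\log(f/g),\qquad D_{sKL}(u,v)=\int(u-v)(e^u-e^v).$$
If $u=u[\mu,\lambda]$ and $u'=u[\mu',\lambda]$, subtracting the two equations (3) gives
$$D_{sKL}(u,u')+2\lambda J(u-u')=(\mu-\mu')(u-u').\tag{4}$$
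By (2), (4) and the normalization, $\hat u$ depends continuously on the data in the uniform norm. In particular, it is measurable and bounded for fixed $n$ and $\lambda$.

## 3. Finite-sample and asymptotic properties

The first result involves no probability. For points $x_1,\dots,x_n$, let $\hat u_{-i}$ be the estimate computed without $x_i$ and with smoothing parameter $n\lambda/(n-1)$. This choice keeps fixed the weight of the penalty relative to the total log likelihood.

**Theorem 1.** *Let $n\ge4$ and $n^{-2}\le\lambda\le1$, and let $x_1,\dots,x_n\in\mathcal M$ be arbitrary, not necessarily distinct, points. Then $\lambda J(\hat u)\le C$. Moreover, there are numbers $w_1,\dots,w_n\ge0$ such that*
$$\frac1n\sum_{i=1}^nw_i\le\frac C{\sqrt\lambda},\qquad|\hat u(x_j)-\hat u_{-i}(x_j)|\le\frac{w_i+w_j}n\quad\text{for all }i,j.$$
*In particular, $\sum_i|\hat u(x_i)-\hat u_{-i}(x_i)|\le C\lambda^{-1/2}$.*

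*Proof.* See Appendices A and B. □

The last sum bounds the gap between the fitted and the cross-validated log likelihood. In this sense the estimator has at most $C\lambda^{-1/2}$ degrees of freedom on every data set.

Now let the data be independent observations from a probability measure $P$. Put $u_\lambda=u[P,\lambda]$ and define the stochastic error
$$\Gamma_{n,\lambda}(P)=\mathbb E\big[D_{sKL}(\hat u,u_\lambda)+2\lambda J(\hat u-u_\lambda)\big]=\mathbb E\,(P_n-P)(\hat u).\tag{5}$$
The second equality follows from (4). Our main result is the following.

**Theorem 2.** *Let $n\ge4$ and $n^{-2}\le\lambda\le1$.*

*(a) For every probability measure $P$ on $\mathcal M$,*
$$\Gamma_{n,\lambda}(P)\le\frac C{n\sqrt\lambda}.$$

*(b) If $P$ has a density $f_0$, then*
$$\mathbb E\big[KL(f_0,\hat f)+\lambda J(\hat u)\big]\le\inf_{v\in V,\ \int e^v=1}\big\{KL(f_0,e^v)+\lambda J(v)\big\}+\frac C{n\sqrt\lambda}.$$

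*(c) If $P$ has a log density $u_0\in V$, then*
$$\mathbb E\,D_{sKL}(\hat u,u_0)\le\frac\lambda2J(u_0)+\frac C{n\sqrt\lambda}.$$

*Proof.* See Appendix C. □

Part (c) implies (1), in probability, with no assumption on the estimate. On a closed manifold, $u_0\in V$ is equivalent to the first assumption of [1]. When there is a boundary it includes the Neumann condition, which is needed to take $h=\hat u-u_0$ in (3). Parts (a) and (b) need neither smoothness nor boundary conditions, and (a) also covers atoms and measures carried by curves.

Consistency holds for all densities, including those for which both sides of (b) are infinite.

**Theorem 3.** *Let $\lambda\to0$ and $n\lambda^{1/2}\to\infty$. For every density $f_0$ on $\mathcal M$,*
$$\mathbb E\int_{\mathcal M}|\hat f-f_0|\to0.$$
*Moreover, $\mathbb E\,KL(f_0,\hat f)\to0$ if and only if $\int f_0\log f_0<\infty$.*

*Proof.* See Appendix D. □

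Since the constant in Theorem 2 does not depend on $u_0$, the roughness of $u_0$ may grow with $n$. Let
$$\mathcal U(T)=\Big\{u_0\in V:\int e^{u_0}=1,\ J(u_0)\le T\Big\}.$$

**Theorem 4.** *Let $n\ge4$.*

*(a) If $n^{-1}\le T\le n^2$ and $\lambda=(nT)^{-2/3}$, then*
$$c\,T^{1/3}n^{-2/3}\le\inf_{\tilde u}\sup_{u_0\in\mathcal U(T)}\mathbb E\,D_{sKL}(\tilde u,u_0)\le\sup_{u_0\in\mathcal U(T)}\mathbb E\,D_{sKL}(\hat u,u_0)\le C\,T^{1/3}n^{-2/3},$$
*where the infimum is over all estimators $\tilde u$ such that $e^{\tilde u}$ is a density.*

*(b) There is $\lambda_0>0$, depending only on $\mathcal M$, such that $\sup_P\Gamma_{n,\lambda}(P)\ge c\,n^{-1}\lambda^{-1/2}$ whenever $n^{-2}\le\lambda\le\lambda_0$.*

*Proof.* See Appendix E. □

Theorem 2(a) is not a general property of quadratic penalties. In dimension one, the classical order of the stochastic error for the same penalty is $n^{-1}\lambda^{-1/4}$ [10, 16]. That order does not hold uniformly in $P$.

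**Proposition 1.** *Replace $\mathcal M$ by the circle $\mathbb R/2\pi\mathbb Z$, with $J(v)=\int(v'')^2$. There are absolute constants $c,\lambda_0>0$ such that, for all $n\ge1$ and $0<\lambda\le\lambda_0$,*
$$\sup_P\Gamma_{n,\lambda}(P)\ge\frac{c\,\lambda^{-1/3}}{n\log(4n)}.$$

*Proof.* See Appendix F. □

## 4. Two examples

Let $\mathcal M$ be closed. Let $\rho$ be a smooth function whose zero set is nonempty and contains no critical point, so that $\{|\rho|\le t\}$ has area $O(t)$. In this section the implied constants may depend on the fixed functions $\rho$ and $w$.

### 4.1. A narrow ridge

Let $f_0$ be proportional to $(\sigma^2+\rho^2)^{-1}$. This is a ridge of width $\sigma$ along $\{\rho=0\}$. We have $|\Delta u_0|\lesssim(\sigma+|\rho|)^{-2}$, and hence $J(u_0)\lesssim\sigma^{-3}$. Theorem 2(c) with $\lambda=\sigma^2n^{-2/3}$ gives
$$\mathbb E\,D_{sKL}(\hat u,u_0)\lesssim\sigma^{-1}n^{-2/3},$$
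uniformly in $n^{-2/3}\le\sigma\le1$. The ridge is thus recovered even when it narrows with $n$, provided that $\sigma n^{2/3}\to\infty$.

### 4.2. A density that jumps to zero

Let $f_0=e^w\mathbf 1_{\{\rho<0\}}$ with $w\in C^2(\mathcal M)$. For $0<r\le1$, take
$$v=w-\log\big(1+(\rho_+/r)^3\big)-\log Z,$$
where $Z=1+O(r)$ is the normalizing constant. Then $KL(f_0,e^v)=\log Z\lesssim r$. Also $|\Delta v|\lesssim(r+|\rho|)^{-2}$, so $J(v)\lesssim r^{-3}$. With $r=n^{-1/3}$ and $\lambda=n^{-4/3}$, Theorem 2(b) gives $\mathbb E\,KL(f_0,\hat f)\lesssim n^{-1/3}$. At this value of $\lambda$, a remainder of order $n^{-1}\lambda^{-1}$ would diverge.

## 5. Conclusions and future developments

On a surface, the term $n^{-1}\lambda^{-1/2}$ in (1) holds for all distributions, and the smoothness of the density matters only for the approximation error. Our results are for the exact minimizer in $V$ and for a deterministic $\lambda$. We have not treated the finite element approximation or the cross-validated choice of $\lambda$ used in [1]. It would also be useful to have exponential deviation bounds over the whole range $n^{-2}\le\lambda\le1$.

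## Appendix A. An adaptive partition and a bound on the roughness

### A.1. Reduction to closed surfaces

Suppose that $\partial\mathcal M\ne\emptyset$, and glue two copies of $\mathcal M$ along the boundary, using geodesic normal coordinates. The result is a smooth closed surface $\tilde{\mathcal M}$ with a Lipschitz metric and an isometric reflection. By the Neumann condition, even extension $v\mapsto\tilde v$ maps $V$ onto the even functions of $H^2(\tilde{\mathcal M})$, and it doubles $J$. Estimate (2) holds on $\tilde{\mathcal M}$, because interior $H^2$ regularity holds for divergence form operators with Lipschitz coefficients [8, Theorem 8.8].

Let $\tilde\mu$ be the average of $\mu$ and its reflection. Then
$$L_{\tilde\mu,\lambda/2}(\tilde v-\log2)=L_{\mu,\lambda}(v)+\log2 .$$
The minimizer on $\tilde{\mathcal M}$ is even by uniqueness, so it equals $\tilde u-\log2$, where $u=u[\mu,\lambda]$. This correspondence preserves $\lambda J(u)$, the functional $\mathcal E$ of Appendix B, and $L^1$ distances between densities. Also $\mu\le2\tilde\mu$.

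It therefore suffices to prove Lemmas 3, 4 and 5 below on a closed surface with a Lipschitz metric, where $V=H^2$. Their proofs, and the auxiliary Lemmas 1 and 2, are written in that setting.

### A.2. The partition

Let $Q_0=[0,1)^2$. For a half-open dyadic square $Q\subset Q_0$, let $\ell_Q$ be its side, and let $aQ$ be the closed concentric square of side $a\ell_Q$. Fix finitely many smooth parametrizations, each defined on a neighborhood of $3Q_0$, such that the images of $Q_0$ cover $\mathcal M$. We identify squares with their images, and we regard squares from different charts as distinct.

Let $D$ and $D^2$ denote derivatives in coordinates. In each chart the area measure is comparable to Lebesgue measure, and $|\Delta v|\le C(|Dv|+|D^2v|)$. Let $B$ be a square or a disc of diameter $r$, and let $a_Bv$ be the affine function with the same mean and the same mean gradient as $v$ on $B$. The Poincaré and Sobolev inequalities give, by scaling,
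$$\sup_B|v-a_Bv|\le Cr\|D^2v\|_{L^2(B)}.\tag{6}$$

Let $F$ be a probability measure, $0<\Lambda\le1$ and $\tau\ge0$. Put $m_Q=\Lambda/\ell_Q^2$. Call $Q$ *heavy* if
$$F(3Q)\ge m_Q+\tau,$$
and *light* otherwise. The parent of a heavy square is heavy, and all squares with $\ell_Q^2<\Lambda$ are light. The maximal light squares, called *leaves*, thus form a finite partition of $Q_0$ in each chart. Let $\mathcal L$ be the set of the leaves of all charts.

Call a heavy square *full* if its $256$ descendants of the fourth generation are all heavy. For a leaf $Q$, let $N_Q$ be one plus the number of its strict ancestors that are not full.

**Lemma 1.** *With constants independent of $F$, $\Lambda$ and $\tau$:*

*(i) $\sum_{Q\in\mathcal L}m_Q\le C$;*

*(ii) each point lies in at most $C$ of the squares $2Q$, $Q\in\mathcal L$;*

*(iii) $\sum_{Q\in\mathcal L}\ell_Q^2N_Q^4\le C$.*

*Proof.* It suffices to consider one chart. If $Q_0$ is light, it is the only leaf and the claims are clear. Assume that it is heavy.

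(i) Go through the heavy squares in order of increasing side. Select $R$ if $3R$ is disjoint from the triples of the squares already selected. For every heavy $Q$, the square $3Q$ then meets $3R$ for some selected $R$ with $\ell_R\le\ell_Q$. For a given $R$ there are at most $49$ such $Q$ of each side. Hence
$$\sum_{Q\text{ heavy}}m_Q\le49\cdot\frac43\sum_{R\text{ selected}}m_R\le C\sum_{R\text{ selected}}F(3R)\le C.$$
Each leaf is a child of a heavy square, so the sum over the leaves is at most $16$ times larger.

(ii) Suppose that $Q,Q'$ are leaves with $2Q\cap2Q'\ne\emptyset$ and $\ell_{Q'}\le\ell_Q/16$. If $R$ is the parent of $Q'$, then $3R$ meets $2Q$ and has side less than $\ell_Q/2$. So $3R\subset3Q$, and
$$F(3R)\le F(3Q)<m_Q+\tau\le m_R+\tau.$$
This is impossible, as $R$ is heavy. The leaves whose doubles contain a given point therefore have at most four different sides, and there are at most nine of each side.

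(iii) Let $\mathcal N$ be the set of heavy squares that are not full. Each $R\in\mathcal N$ contains a leaf that lies between one and four generations below it. For every dyadic square $R'$ it follows that
$$\sum_{R\in\mathcal N,\,R\subset R'}\ell_R^2\le(4+4^2+4^3+4^4)\sum_{Q\in\mathcal L,\,Q\subset R'}\ell_Q^2\le340\,\ell_{R'}^2 .$$
Let $N=\sum_{R\in\mathcal N}\mathbf 1_R$. Dyadic squares with a common point are nested, so four applications of the last bound give, for Lebesgue measure,
$$\int_{Q_0}N^4\le24\sum_{\substack{R_1\supset R_2\supset R_3\supset R_4\\R_i\in\mathcal N}}\ell_{R_4}^2\le24\cdot340^4 .$$
Since $N_Q=1+N$ on the leaf $Q$, the claim follows. □

### A.3. Local estimates for the minimizer

Let $u=u[\mu,\lambda]$, with $0<\lambda\le\Lambda\le1$. Form the partition for the measure $F$ with density $e^u$. For a leaf $Q$, set
$$K_Q=1+\ell_Q^2\int_{2Q}\big(|Du|^2+|D^2u|^2\big).$$
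By Lemma 1(i), Lemma 1(ii) and (2),
$$\sum_{Q\in\mathcal L}m_QK_Q\le C\big(1+\Lambda J(u)\big).\tag{7}$$
Take a smooth $0\le\eta\le1$ that equals one on $Q$, is supported in $2Q$, and satisfies $|\Delta\eta|\le C\ell_Q^{-2}$. Equation (3) with $h=\eta$ gives
$$\mu(Q)\le F(3Q)+C\lambda\ell_Q^{-1}\|\Delta u\|_{L^2(2Q)}\le\tau+Cm_QK_Q^{1/2},\tag{8}$$
because $Q$ is light and $\lambda\le\Lambda$.

**Lemma 2.** *For $0<\lambda\le\Lambda\le1$ and $u=u[\mu,\lambda]$, there is a smooth function $S\ge c$ such that $|DS|\le CS^{5/4}$ and $|D^2S|\le CS^{3/2}$ in each chart, and*
$$\Lambda\int_{\mathcal M}S\le C,\qquad\int\Big(\frac{e^u}{\Lambda S}\Big)^{1/2}d\mu\le C\big(1+\Lambda J(u)\big).$$

*Proof.* Take $\tau=0$. Fix a smooth embedding of $\mathcal M$ in a Euclidean space, and let $z_Q$ be the image of the center of $Q$. Using the ambient norm, define
$$S=\sum_{Q\in\mathcal L}s_Q,\qquad s_Q(x)=\big(\ell_Q^2+|x-z_Q|^2\big)^{-2}.$$
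Clearly $S\ge c$, and $S\ge c\ell_Q^{-4}$ on $Q$. Differentiation gives
$$|Ds_Q|\le Cs_Q^{5/4}\le Cs_QS^{1/4},\qquad|D^2s_Q|\le Cs_Q^{3/2}\le Cs_QS^{1/2},$$
and the derivative bounds follow by summation. The part of $\mathcal M$ in an ambient ball of radius $r$ has area at most $Cr^2$, so $\int s_Q\le C\ell_Q^{-2}$. Lemma 1(i) then gives $\Lambda\int S\le C$.

For $x\in Q$, let $B\subset2Q$ be the coordinate disc with center $x$ and radius $r=\ell_Q/(2K_Q^{1/2})$. The value $a_Bu(x)$ is the mean of $u$ on $B$, and $u(x)\le a_Bu(x)+C$ by (6). By Jensen's inequality,
$$e^{u(x)}\le C\frac{F(3Q)}{r^2}\le C\Lambda\ell_Q^{-4}K_Q\le C\Lambda S(x)K_Q .$$
Together with (8), this gives
$$\int\Big(\frac{e^u}{\Lambda S}\Big)^{1/2}d\mu\le C\sum_{Q\in\mathcal L}K_Q^{1/2}\mu(Q)\le C\sum_{Q\in\mathcal L}m_QK_Q,$$
and (7) completes the proof. □

**Lemma 3.** *For every probability measure $\mu$ and $0<\lambda\le1$, the minimizer $u=u[\mu,\lambda]$ satisfies $\lambda J(u)\le C$.*

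*Proof.* Apply Lemma 2 with $\Lambda=\lambda$, and let $g=\log(\lambda S)$. Then $\int e^g\le C$. Also $|\Delta g|\le CS^{1/2}$, so $\lambda J(g)\le C$. From $L_{\mu,\lambda}(u)\le L_{\mu,\lambda}(g)$ and Jensen's inequality,
$$\lambda J(u)\le C+\mu(u-g)\le C+2\log\mu\big(e^{(u-g)/2}\big)\le C+2\log\big(1+\lambda J(u)\big).$$
As $J(u)$ is finite, this bounds $\lambda J(u)$ by a constant. □

## Appendix B. Proof of Theorem 1

For $u=u[\mu,\lambda]$ and $h\in V$, define
$$\mathcal E(h)=\int_{\mathcal M}\phi(h)e^u+2\lambda J(h),\qquad\phi(t)=t(1-e^{-t}).$$
The theorem is a consequence of the following pointwise inequality.

**Lemma 4.** *Let $\mu$ be a probability measure, $0<\lambda\le1$ and $n\ge4$. There is a Borel function $W\ge0$ such that*
$$\mu(W)\le C\Big(\frac1{\sqrt\lambda}+\frac1{n\lambda}\Big),\qquad|h(x)|\le\frac n2\,\mathcal E(h)+\frac{W(x)}n\quad\text{for all }h\in V,\ x\in\mathcal M.$$

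*Proof.* Use the partition for the measure $F$ with density $e^u$, with $\Lambda=\lambda$ and a value $\tau>0$ chosen below. Fix $h$, and write $\mathcal E=\mathcal E(h)$ and $b=(\mathcal E/\lambda)^{1/2}$. Then $J(h)^{1/2}\le b$.

*Step 1: values on heavy squares.* We have $\phi(t)\ge t^2/(1+|t|)$, so $\phi(t)\le s$ implies $|t|\le\sqrt s+s$. If $R$ is heavy, there is a point $y_R\in3R$ with
$$\phi(h(y_R))\le\frac{\mathcal E}{F(3R)}\le\frac{\mathcal E}{m_R+\tau}.$$
Hence
$$|h(y_R)|\le\ell_Rb+\mathcal E/\tau.\tag{9}$$

*Step 2: gradients.* Let $p_R$ be the mean of $Dh$ on $3R$. By (2), $|p_{Q_0}|\le Cb$. If $R'$ is a child of $R$, the Poincaré inequality in dimension two gives
$$|p_{R'}-p_R|\le C\|D^2h\|_{L^2(3R)}\le Cb.\tag{10}$$
By (6),
$$|h(y)-h(z)-p_R\cdot(y-z)|\le C\ell_Rb\qquad\text{for }y,z\in3R.\tag{11}$$

Suppose that $R$ is full. Apply Step 1 to its fourth generation descendants at the lower left, lower right and upper left corners. This gives points $y_0,y_1,y_2\in3R$. For $i=1,2$, the vector $(y_i-y_0)/\ell_R$ differs from $15/16$ times the $i$th coordinate vector by at most $3/16$ in each coordinate. Therefore
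$$\max_{i=1,2}|p_R\cdot(y_i-y_0)|\ge\tfrac9{16}\,\ell_R\,|p_R|_\infty .$$
Combining this with (9) and (11), we obtain
$$|p_R|\le C\Big(b+\frac{\mathcal E}{\tau\ell_R}\Big)\qquad\text{for every full }R.\tag{12}$$

*Step 3: values on leaves.* Let $Q\ne Q_0$ be a leaf with parent $Q'$. Let $R$ be the smallest full ancestor of $Q$, or $R=Q_0$ if there is none. There are at most $N_Q$ generations from $R$ to $Q'$. By (10), (12) and the bound on $p_{Q_0}$,
$$|p_{Q'}|\le C\Big(N_Qb+\frac{\mathcal E}{\tau\ell_Q}\Big).$$
Since $Q'$ is heavy, (9) and (11) give
$$|h(x)|\le C_1\big(N_Q\ell_Qb+\mathcal E/\tau\big)\qquad\text{for }x\in Q,$$
where $C_1$ depends only on $\mathcal M$.

If $Q_0$ is itself a leaf, choose $y\in\mathcal M$ with $\phi(h(y))\le\mathcal E$. Then $|h(y)|\le b+\mathcal E$, because $\lambda\le1$. After enlarging $C_1$, (2) gives $|h(x)|\le C_1b+\mathcal E$ for all $x$.

Now choose $\tau=4C_1/n$. Since $n\ge4$, in both cases we have, for $x\in Q$,
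$$|h(x)|\le C_1N_Q\Big(\frac{\mathcal E}{m_Q}\Big)^{1/2}+\frac n4\mathcal E\le\frac n2\mathcal E+\frac{C_1^2N_Q^2}{n\,m_Q}.$$
The pointwise inequality thus holds with $W=C_1^2\sum_{Q\in\mathcal L}N_Q^2m_Q^{-1}\mathbf 1_Q$, which does not depend on $h$.

*Step 4: the mean of $W$.* By (8) and the Cauchy–Schwarz inequality,
$$\mu(W)\le\frac{C\tau}\lambda\sum_{Q\in\mathcal L}\ell_Q^2N_Q^2+C\Big(\frac1\lambda\sum_{Q\in\mathcal L}\ell_Q^2N_Q^4\Big)^{1/2}\Big(\sum_{Q\in\mathcal L}m_QK_Q\Big)^{1/2}.$$
The first two sums are bounded by Lemma 1(iii). The third is bounded by (7) and Lemma 3. □

*Proof of Theorem 1.* The bound on $\lambda J(\hat u)$ is Lemma 3. Apply Lemma 4 with $\mu=P_n$. Since $\lambda\ge n^{-2}$, we have $P_n(W)\le C\lambda^{-1/2}$.

Let $v_i=\hat u_{-i}+\log(1-1/n)$. Multiplying equation (3) for $\hat u_{-i}$ by $(n-1)/n$ gives
$$\int he^{v_i}+2\lambda J(v_i,h)=P_n(h)-\frac{h(x_i)}n\qquad\text{for all }h\in V.$$
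Subtract this from equation (3) for $\hat u$, and take $h=h_i:=\hat u-v_i$. The result is
$$n\,\mathcal E(h_i)=h_i(x_i).$$
Lemma 4 at $x_i$ now shows that $\frac n2\mathcal E(h_i)\le W(x_i)/n$. Lemma 4 at $x_j$ then gives
$$|h_i(x_j)|\le\frac{W(x_i)+W(x_j)}n.$$
Since $|\log(1-1/n)|\le2/n$, the numbers $w_i=W(x_i)+1$ have the required properties. □

## Appendix C. Proof of Theorem 2

(a) Let $X_1,\dots,X_{n+1}$ be independent with law $P$. Apply Theorem 1 to these points with parameter $n\lambda/(n+1)$, which lies in $[(n+1)^{-2},1]$. Call the resulting estimate $u^+$. Each leave-one-out estimate $\hat u_{-i}$ uses $n$ observations and parameter $\lambda$, and is independent of $X_i$. By (5) and symmetry,
$$\Gamma_{n,\lambda}(P)=\mathbb E\big[\hat u_{-i}(X_j)-\hat u_{-i}(X_i)\big]\qquad\text{for }i\ne j.$$
For every realization of the data,
$$\hat u_{-i}(X_j)-\hat u_{-i}(X_i)\le u^+(X_j)-u^+(X_i)+\frac{3w_i+w_j}{n+1}.$$
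Average over the ordered pairs $i\ne j$. The terms in $u^+$ cancel, and the rest is at most $Cn^{-1}\lambda^{-1/2}$. Taking expectations proves (a).

(b) Let $v\in V$ with $\int e^v=1$. Minimality of $\hat u$ gives $P_n(v-\hat u)+\lambda J(\hat u)\le\lambda J(v)$. Since $\mathbb E(P_n-P)(v)=0$,
$$\mathbb E\big[P(v-\hat u)+\lambda J(\hat u)\big]\le\lambda J(v)+\Gamma_{n,\lambda}(P).$$
Now use $KL(f_0,\hat f)=KL(f_0,e^v)+P(v-\hat u)$ and (a).

(c) Equation (3) with $h=\hat u-u_0$ gives
$$D_{sKL}(\hat u,u_0)=(P_n-P)(\hat u-u_0)-2\lambda J(\hat u,\hat u-u_0).$$
Moreover, $-2J(\hat u,\hat u-u_0)=\frac12J(u_0)-2J(\hat u-u_0/2)\le\frac12J(u_0)$. Hence
$$\mathbb E\,D_{sKL}(\hat u,u_0)\le\frac\lambda2J(u_0)+\Gamma_{n,\lambda}(P),\tag{13}$$
and (a) completes the proof. □

## Appendix D. Proof of Theorem 3

We first treat the approximation error.

**Lemma 5.** *If $P$ has a density $f_0$, then $e^{u_\lambda}\to f_0$ in $L^1$ as $\lambda\to0$.*

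*Proof.* Fix $0<\delta<1/2$ and a smooth positive density $q$ with $\|f_0-q\|_1\le\delta$. Let $f_1=\min(f_0,q)$ and $f_2=f_0-f_1$, so that $\int f_2\le\delta$. Below, $C_q$ denotes a constant that may also depend on $q$.

For $\lambda\le\delta$, write $u=u_\lambda$ and take $S$ from Lemma 2 with $\Lambda=\lambda/\delta$. Then $\lambda\int S\le C\delta$. Set $g=\log(q+\lambda S)$. The derivative bounds on $S$ give $|\Delta g|\le C_q+CS^{1/2}$. Hence
$$\int e^g\le1+C\delta,\qquad\lambda J(g)\le C_q\lambda+C\delta.$$
The inequality $L_{P,\lambda}(u)\le L_{P,\lambda}(g)$ therefore yields
$$\int f_0(g-u)\le C\delta+C_q\lambda.\tag{14}$$

Since $e^g\ge\delta\Lambda S$, Lemmas 2 and 3 give
$$\int f_0\,e^{(u-g)/2}\le C\delta^{-1/2}\big(1+\Lambda J(u)\big)\le C\delta^{-3/2}.$$
Every real $t$ satisfies $t\le5\log(1/\delta)+2\delta^{5/2}e^{t/2}$. Consequently
$$\int f_2(u-g)\le5\delta\log(1/\delta)+C\delta.\tag{15}$$

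Adding (14) and (15) bounds $\int f_1(g-u)$. We also have $f_1\le e^g$, and $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$ for $a\ge0$, $b>0$. Thus
$$\int\big(\sqrt{f_1}-e^{u/2}\big)^2\le\int f_1(g-u)+\delta\le C\delta\log(1/\delta)+C_q\lambda.$$
Finally, $\|e^u-f_0\|_1\le\delta+2\|\sqrt{f_1}-e^{u/2}\|_2$. Let $\lambda\to0$, and then $\delta\to0$. □

*Proof of Theorem 3.* Pinsker's inequality and Theorem 2(a) give $\mathbb E\|\hat f-e^{u_\lambda}\|_1^2\le\Gamma_{n,\lambda}(P)\to0$. With Lemma 5, this proves the first claim.

If $\int f_0\log f_0=\infty$, then $KL(f_0,\hat f)=\infty$, because $\hat u$ is bounded. Otherwise, let $v_k$ be $\log f_0$ truncated to $[-k,k]$. Dominated convergence gives $\int f_0v_k\to\int f_0\log f_0$ and $\int e^{v_k}\to1$. Each $v_k$ is an almost everywhere limit of uniformly bounded smooth functions supported in the interior of $\mathcal M$, and such functions lie in $V$. After normalization, this shows that
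$$\inf\Big\{KL(f_0,e^v):v\in V,\ \int e^v=1\Big\}=0.$$
Theorem 2(b) now gives $\mathbb E\,KL(f_0,\hat f)\to0$. □

## Appendix E. Proof of Theorem 4

(a) The chosen $\lambda$ lies in $[n^{-2},1]$, so the upper bound follows from Theorem 2(c).

For the lower bound we use Assouad's lemma [18, Chapter 2] in the following form. Suppose that laws indexed by $\omega\in\{-1,1\}^m$ are within $1/2$ in total variation whenever their indices differ in one coordinate. Then every estimator of $\omega$ makes, for some $\omega$, at least $m/4$ sign errors in expectation.

Let $k=\lfloor(nT)^{1/6}\rfloor$, so that $1\le k\le\sqrt n$. Divide a fixed interior coordinate square into $k^2$ equal cells. In cell $j$, take a weighted difference $\psi_j$ of two disjoint rescaled bumps, such that
$$\int\psi_j=0,\quad|\psi_j|\le1,\quad\int\psi_j^2\ge ck^{-2},\quad|D\psi_j|\le Ck,\quad|D^2\psi_j|\le Ck^2.$$
For $0<\varepsilon\le1/2$, put $a=\varepsilon k/\sqrt n\le1/2$ and
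$$f_\omega=|\mathcal M|^{-1}\Big(1+a\sum_j\omega_j\psi_j\Big).$$
Then $\log f_\omega\in V$ and $J(\log f_\omega)\le Ca^2k^4\le C\varepsilon^2T$. For neighboring indices, the Kullback–Leibler divergence between the laws of the sample is at most $Cna^2k^{-2}=C\varepsilon^2$. Fix $\varepsilon$ so small that $\log f_\omega\in\mathcal U(T)$ and, by Pinsker's inequality, Assouad's lemma applies.

On cell $j$, the two possible functions $\sqrt{f_\omega}$ are at squared $L^2$ distance at least $ca^2k^{-2}$. Given $\tilde u$, estimate $\omega_j$ by choosing the one closer to $e^{\tilde u/2}$ on that cell. Each sign error contributes at least $ca^2k^{-2}/4$ to the squared Hellinger distance, and this distance is at most $D_{sKL}$. The maximal risk is thus at least $ca^2\ge cT^{1/3}n^{-2/3}$.

(b) For $0<\theta\le1$ and $n^{-2}\le\lambda\le\theta^{2/3}$, the number $T=\theta n^{-1}\lambda^{-3/2}$ lies in $[n^{-1},n^2]$. The lower bound in (a) and inequality (13) give
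$$\sup_P\Gamma_{n,\lambda}(P)\ge cT^{1/3}n^{-2/3}-\frac{\lambda T}2=\frac{c\,\theta^{1/3}-\theta/2}{n\sqrt\lambda}.$$
Choose $\theta$ so that the numerator is positive, and set $\lambda_0=\theta^{2/3}$. □

## Appendix F. Proof of Proposition 1

Equations (3)–(5) hold on the circle. For $0\le p\le1$, let
$$P^p=(1-p)\delta_0+p\,\delta_\pi,\qquad u^p=u[P^p,\lambda],\qquad A(p)=u^p(0)-u^p(\pi).$$
By (4), $A$ is nonincreasing. By symmetry, $A(1-p)=-A(p)$. Hence $|A(p)|\le A(0)$.

We first show that $A(0)\ge c\lambda^{-1/3}$ for small $\lambda$. Write $u=u^0$. Let $v$ be the logarithm of the density proportional to $(r^2+\sin^2(x/2))^{-1}$, with $r=\lambda^{1/3}$. Then $e^{v(0)}\ge c/r$ and $J(v)\le Cr^{-3}$. Minimality gives $u(0)\ge v(0)-\lambda J(v)$, so $e^{u(0)}\ge c\lambda^{-1/3}$.

The function $u$ is even and $C^1$, and it solves $2\lambda u''''=-e^u$ away from $0$. Thus $u'(0)=u'(\pi)=u'''(\pi)=0$, and $u'''>0$ on $(0,\pi)$. It follows that $-u'$ is concave and nonnegative on $[0,\pi]$. If $s$ is its maximum, then $A(0)\ge\pi s/2$. Since $u$ is smallest at $\pi$,
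$$e^{u(0)}-\frac1{2\pi}\le e^{u(0)}-e^{u(\pi)}=\int_0^\pi|u'|e^u\le\frac s2.$$
This proves the bound on $A(0)$.

Under $P^p$, the number $K$ of observations at $\pi$ is binomial with parameters $n$ and $p$. Let $B(p)=\mathbb E\,A(K/n)$. By (5) and differentiation of the binomial probabilities,
$$\Gamma_{n,\lambda}(P^p)=\mathbb E\big[(p-K/n)A(K/n)\big]=-\frac{p(1-p)}nB'(p).$$
We have $B(1/2)=0$. At $p=1/(4n)$ the event $K=0$ has probability at least $3/4$, so $B(1/(4n))\ge A(0)/2$. Therefore
$$\frac{A(0)}2\le n\sup_P\Gamma_{n,\lambda}(P)\int_{1/(4n)}^{1/2}\frac{dp}{p(1-p)}\le n\log(4n)\,\sup_P\Gamma_{n,\lambda}(P),$$
which is the claim. □
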